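\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmq}{Remark}

\def\R{\mathbb{R}}
\def\Om{\Omega}
\def\Omb{\overline{\Omega}}
\def\OO{\mathcal{O}}
\def\OOb{\overline{\mathcal{O}}}
\def\dO{\partial\mathcal{O}}
\def\E{\mathcal{E}}
\def\K{\mathcal{K}}
\def\NN{\mathcal{N}}
\def\TT{\mathcal{T}}
\def\eps{\varepsilon}
\def\av{\mathbf{a}}
\def\bv{\mathbf{b}}
\def\ev{\mathbf{e}}
\def\kv{\mathbf{k}}
\def\nv{\mathbf{n}}
\def\wv{\mathbf{w}}
\def\xv{\mathbf{x}}
\def\yv{\mathbf{y}}
\def\zv{\mathbf{z}}
\def\Av{\mathbf{A}}
\def\Fv{\mathbf{F}}
\def\Uv{\mathbf{U}}
\def\Vv{\mathbf{V}}
\def\Wv{\mathbf{W}}
\def\Xv{\mathbf{X}}
\def\Yv{\mathbf{Y}}
\def\Zv{\mathbf{Z}}

\begin{document}

\title{\bf Exact boundary controllability of the temperature in incompressible Euler fluids with heat diffusion}
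\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inviscid Boussinesq system with a positive heat diffusion coefficient. We show that, in spite of the diffusion, the temperature can be driven exactly to targets of finite regularity. In a smooth bounded 3D domain controlled on its whole boundary, every temperature in a fixed open dense subset of $C^{10}$ is reached exactly, in any time and from arbitrarily large regular data, while the velocity ends as close as desired to a prescribed field. One arbitrarily small opening in each wall of a smooth container is also enough. In that case the data are given in the whole container, and the target is generic among those that are compatible with the wall conditions and have nonzero normal derivative there. In 2D, we reach the targets of this kind that have no critical point in the closed fluid domain and whose level curves all leave it. We also prove that velocity and temperature cannot, in general, both be prescribed exactly.
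\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 93B05, 93B03, 35Q35, 76B75, 93C20

\section{Introduction}

Let $\OO\subset\R^N$, $N=2$ or $3$, be a bounded connected open set of class $C^\infty$ (the container), with outward unit normal $\nv$. The fluid to be controlled fills a nonempty connected Lipschitz open set $\Om\subset\OO$. We put $\Gamma:=\partial\Om$ and $\Gamma_0:=\Gamma\cap\OO$, and we assume that
\begin{equation}\label{geom}
\text{every connected component of $\dO$ contains a point outside $\Omb$.}
\end{equation}
There are two main examples. In the first, $\Om$ is obtained by removing from $\OO$ a small ball centered on each component of $\dO$, so that $\Gamma_0$ is arbitrarily small. In the second, $\Om$ is any smooth bounded domain and $\OO$ is a large ball, so that $\Gamma_0=\Gamma$.

Given $T>0$, $\kappa>0$ and $\kv\in\R^N$, we study the system
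\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\yv_t+(\yv\cdot\nabla)\yv=-\nabla p+\kv\,\theta,\quad \nabla\cdot\yv=0&\text{in }\Om\times(0,T),\\
\theta_t+\yv\cdot\nabla\theta=\kappa\Delta\theta&\text{in }\Om\times(0,T),\\
\yv\cdot\nv=0,\quad\theta=0&\text{on }(\Gamma\setminus\Gamma_0)\times(0,T),\\
\yv(\cdot,0)=\yv_0,\quad\theta(\cdot,0)=\theta_0&\text{in }\Om.
\end{array}\right.
\end{equation}
The unknowns are the velocity $\yv$, the pressure $p$ and the temperature $\theta$ of an ideal, heat conducting fluid subject to buoyancy. A \emph{controlled solution} is a pair
\[
\yv\in C^0([0,T];H^3(\Om)^N),\qquad \theta\in C^0([0,T];H^2(\Om))\cap L^2(0,T;H^3(\Om))
\]
that satisfies \eqref{sys} for some distribution $p$. The controls are the traces of $\theta$ and of the normal velocity on $\Gamma_0$, together with the trace of $\yv$ where the fluid enters. Since $\yv$ is Lipschitz in space, the usual energy estimate shows that the controls and the initial data determine the solution.

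The controllability of the Euler equations was established by Coron \cite{Coron} and Glass \cite{Glass}. Fern\'andez-Cara, Santos and Souza \cite{FSS} added heat effects and proved global exact controllability for $\kappa=0$. For $\kappa>0$, they set aside exact controllability of the temperature on account of parabolic smoothing. They proved instead that a small initial temperature can be brought to zero while the velocity is controlled exactly. The question set aside there is our subject:

\begin{quote}\it
Given $\kappa>0$, an initial state $(\yv_0,\theta_0)$ and a function $\theta_1$ of finite regularity, is there a controlled solution with $\theta(\cdot,T)=\theta_1$ in $\Om$?
\end{quote}

For the heat equation, the answer is negative unless $\theta_1$ is analytic in $\Om$. The reachable states of linear and semilinear heat equations are accordingly studied in spaces of holomorphic functions; see \cite{MRR,DE,HO,SW,LR,ET}. For the viscous Boussinesq system, the global results concern controllability to trajectories \cite{CFLMS} or approximate controllability \cite{NR}. Non-analytic targets are reached in \cite{EKKB} for an advection-diffusion equation, but there the drift is compressible and is freely chosen at every point and time. In \eqref{sys}, the drift must solve the Euler equations and we only act on the boundary.

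We will see that, nevertheless, the answer is positive for generic targets when $N=3$. To our knowledge, no earlier result gives an open set of exactly reachable temperatures in a space of finite regularity when $\kappa>0$.

We write $H^j=H^j(\OO)$ for scalar or vector functions, with norm $\|\cdot\|_j$, and we set
\[
\Vv^j:=\{\zv\in H^j:\ \nabla\cdot\zv=0\text{ in }\OO,\ \zv\cdot\nv=0\text{ on }\dO\},
\]
\[
\TT:=\{u\in C^{10}(\OOb):\ u=\Delta u=0\text{ and }\nabla u\ne0\text{ on }\dO\}.
\]
Any smooth solution of \eqref{sys} satisfies $\theta=\Delta\theta=0$ on the uncontrolled wall. A \emph{leaf} of $u\in\TT$ is a connected component of a set $\{\xv\in\OOb: u(\xv)=c,\ \nabla u(\xv)\ne0\}$. When $N=3$, we put
\[
J_u:=\det\big(\nabla u,\ \nabla|\nabla u|^2,\ \nabla\Delta u\big).
\]
We say that $u\in\TT$ is \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item[(A1)] Every leaf contains a point outside $\Omb$ or, if $N=3$, a point where $J_u\neq0$.
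\item[(A2)] If $N=2$, $u$ has no critical point in $\Omb$. If $N=3$, at each critical point $\xv_0\in\Omb$ the matrix $M:=\nabla^2u(\xv_0)$ is invertible and, with $\bv:=\nabla\Delta u(\xv_0)$, the quadratic form $\varpi(\xi):=\det(\xi,M\xi,\bv)$ is not identically zero.
\end{itemize}

Our main result is the following.

\begin{thm}\label{T1}
Assume \eqref{geom}, and let $\theta_1$ be admissible. For any $T>0$, $\delta>0$, $\yv_0,\yv_1\in\Vv^3$ and $\theta_0\in H^2\cap H^1_0$, there is a controlled solution of \eqref{sys} such that
\[
\theta(\cdot,T)=\theta_1\ \text{ in }\Om,\qquad
\|\yv(\cdot,T)-\yv_1\|_{H^1(\Om)}+\|\yv(\cdot,T)-\yv_1\|_{H^3(\Om_\delta)}\le\delta,
\]
where $\Om_\delta:=\{\xv\in\Om:\operatorname{dist}(\xv,\dO)>\delta\}$.
\end{thm}

The second result shows how large the class of targets is.

\begin{thm}\label{T2}
{\rm(a)} The admissible functions form an open subset of $\TT$. If $N=3$, this subset is dense.

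{\rm(b)} Let $\Om$ be of class $C^\infty$ and $\Gamma_0=\Gamma$. There is an open set $\mathcal{G}\subset C^{10}(\Omb)$, depending only on $\Om$, with the following property. For any $T,\delta>0$, $\theta_0\in H^2(\Om)$, $\theta_1\in\mathcal{G}$, and any divergence-free $\yv_0,\yv_1\in H^3(\Om)^N$ tangent to $\Gamma$, some controlled solution satisfies
\[
\theta(\cdot,T)=\theta_1,\qquad\|\yv(\cdot,T)-\yv_1\|_{H^3(\Om)}\le\delta .
\]
If $N=3$, $\mathcal{G}$ is dense in $C^{10}(\Omb)$. If $N=2$ and $\Om$ is simply connected, $\mathcal{G}$ contains every function without critical points in $\Omb$.
\end{thm}

The third result says what remains of the smoothing effect. It implies that $\delta=0$ is not allowed above.

\begin{thm}\label{T3}
Let $(\yv,\theta)$ be a controlled solution. If $\yv(\cdot,T)$ is $C^\infty$ in an open set $U\subset\Om$, then so is $\theta(\cdot,T)$.
\end{thm}

\begin{rmq}
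Some smooth targets must be excluded. If $|\theta_t-\kappa\Delta\theta|\le C|\nabla\theta|$ and $\theta(\cdot,T)$ is constant on a ball, then $\theta(\cdot,T)$ is constant in $\Om$, by space-like unique continuation \cite{EFV}. We do not claim that admissibility is necessary or that the exponent $10$ is optimal. Generic 2D targets with critical points are not covered. Neither are targets whose gradient vanishes somewhere on the wall, nor the target $\theta_1=0$.
\end{rmq}

The mechanism can be seen in an example. Let $N=2$ and $\kv=(0,1)$. The functions $\yv=(0,w(x_1,t))$, $\theta=x_2+f(x_1,t)$ and $p=x_2^2/2$ solve the equations if $w_t=f$ and $f_t+w=\kappa f_{x_1x_1}$. The modes $e^{\lambda t+ijx_1}$ satisfy $\lambda^2+\kappa j^2\lambda+1=0$, and one root has $|\lambda|\le1$ for every $j$. Using only this root, any smooth periodic $f(\cdot,T)$ can be propagated backwards in time. This is the hyperbolic branch known from linear parabolic-transport systems \cite{BKL}. Small scales are stored in the velocity, which does not diffuse, and the term $\yv\cdot\nabla\theta$ passes them to the temperature.

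For a general target $u=\theta_1$, one would like to prescribe $\theta_t(\cdot,T)=\kappa\Delta u-\yv\cdot\nabla u$ by choosing $\yv(\cdot,T)$. This is impossible near an extremum of $u$, since $\yv$ has zero flux through each closed level surface. There are thus infinitely many obstructions. The key fact is that only finitely many survive for the \emph{second} time derivative. Let
\[
\Xv:=\{\zv\in\Vv^3:\ \zv\cdot\nabla u\in H^5\},\qquad L_0\zv:=\Delta(\zv\cdot\nabla u)+\zv\cdot\nabla\Delta u ,
\]
where $\Xv$ has the Hilbert norm $(\|\zv\|_3^2+\|\zv\cdot\nabla u\|_5^2)^{1/2}$. Theorem~\ref{T1} will be deduced from the next result.

\begin{propo}\label{P1}
If $u$ is admissible, the range of $\zv\in\Xv\mapsto (L_0\zv)|_\Om\in H^3(\Om)$ is closed and has finite codimension.
\end{propo}

The deduction goes as follows.
\begin{itemize}
\item On a short final interval, we solve the Euler equations backwards, and the twice differentiated heat equation forwards. We recover $\theta$ by integrating twice from $t=T$, so that $\theta(\cdot,T)=u$ by construction.
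\item This leaves one equation to be satisfied at $t=T$. Proposition~\ref{P1} allows us to solve it for $\yv(\cdot,T)$, with no loss of derivatives.
\item The return method connects the initial data to the beginning of this interval. A single fixed point argument makes the two pieces match exactly.
\end{itemize}

Section~\ref{S2} collects the tools. Theorem~\ref{T1} is proved in Section~\ref{S3}, and Proposition~\ref{P1} in Sections~\ref{S4} and~\ref{S5}. Sections~\ref{S6} and~\ref{S7} deal with Theorems~\ref{T2} and~\ref{T3}.

\section{Preliminary results}\label{S2}

The Leray projector $P$ of $\OO$ is bounded on each $H^j$, and $\|P\wv\|_3\le C(\|\nabla\times\wv\|_2+\|\wv\|_0)$. For divergence-free tangent fields, $\Pi(\zv,\wv):=(I-P)((\zv\cdot\nabla)\wv)$ is symmetric, and
\begin{equation}\label{Pi}
\|\Pi(\zv,\wv)\|_j\le C\|\zv\|_j\|\wv\|_3,\qquad j=2,3.
\end{equation}
The Euler equations in $\OO$, with data in $\Vv^3$ and a force in $L^1(H^3)$, have a unique local solution in $C^0(\Vv^3)$, forwards and backwards in time. Its lifespan and its norm are controlled by the norms of the data and the force. See \cite{BB,Temam} for these facts. We also recall that transport by a field in $L^\infty(H^3)$ tangent to $\dO$ is well posed in $C^0(H^j)$ for $0\le j\le3$, with sources in $L^1(H^j)$.

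Let $A=-\kappa\Delta$ with Dirichlet conditions in $\OO$, and let $D_j:=D(A^{j/2})$. Thus
\[
D_1=H^1_0,\qquad D_2=H^2\cap H^1_0,\qquad D_3=\{f\in H^3: f=\Delta f=0\text{ on }\dO\}.
\]
On a given time interval, we put
\[
\E:=C^0(D_2)\cap L^2(D_3)\cap H^1(D_1),\qquad \|f\|_\E:=\|f\|_{L^\infty(H^2)}+\|f\|_{L^2(H^3)}+\|f_t\|_{L^2(H^1)}.
\]
By the spectral theorem, $\|e^{-tA}\|_{D_j\to D_l}\le Ct^{-(l-j)/2}$ for $l\ge j$. Also, the solution of $f_t+Af=G$ with zero initial value satisfies
\begin{equation}\label{maxreg}
\|f\|_\E\le C\|G\|_{L^2(D_1)},\qquad \|f\|_{C^0(D_3)}\le C\|G\|_{L^2(D_2)},
\end{equation}
with $C$ independent of the interval. If $\Yv\in L^\infty(H^3)$ is tangent to $\dO$, then $\Yv\cdot\nabla$ maps $D_2$ into $D_1$. Hence $f_t+\Yv\cdot\nabla f+Af=G$ is well posed in $\E$ for data in $D_2$ and $G\in L^2(D_1)$.

\subsection{Construction of a trajectory}

The following lemma goes back to \cite{Coron,Glass}; see also \cite{CMS}. We recall the argument.

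\begin{lemma}\label{Ltraj}
There is a smooth gradient field $\overline\yv$ on $\OOb\times[0,1]$, tangent to $\dO$, divergence-free in $\Om$ and zero near $s=0$ and $s=1$, none of whose trajectories stays in $\Omb$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
Fix a ball $B\subset\OO\setminus\Omb$. Consider the space of smooth fields $\nabla\phi$ with $\partial_n\phi=0$ on $\dO$ and $\Delta\phi$ supported in $B$. Their values at $\xv\in\Omb$ span $\R^N$ if $\xv\in\OO$, and the tangent space if $\xv\in\dO$. Otherwise, a nonzero vector $\ev$ of that space would be orthogonal to all of them. The derivative in the direction $\ev$ of the Neumann function with respect to its pole $\xv$ would then be constant in $B$. This is impossible, because it is harmonic in $\OO\setminus\{\xv\}$ and unbounded.

Consequently, an orbit of this family of fields contained in $\Omb$ would be open and closed in $\OO$ or in $\dO$, contradicting \eqref{geom}. So each point of $\Omb$ has a neighborhood that is carried outside $\Omb$ by a finite sequence of these flows. We cover $\Omb$ by finitely many such neighborhoods. We then perform each motion followed by its reverse, with smooth time parametrizations that stop at the junctions.
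\end{proof}

Choose a smooth $\chi_0\ge0$ on $\OOb$ whose zero set is $\Omb$. After multiplying $\chi_0$ by a constant, its integral along every trajectory of $\overline\yv$ is at least $2$. By Gronwall's Lemma, if $\nu>0$ is small, this integral is at least $1$ along the trajectories of every field in
\[
\K:=\{\overline\yv+\wv:\ \|\wv\|_{L^\infty(0,1;\Vv^3)}+\|\wv_s\|_{L^\infty(0,1;L^2)}\le\nu\}.
\]
This set is convex and compact in $C^0([0,1];L^2)$. Fix a smooth $\beta$ with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. For $\Yv\in\K$, solve $\ell_s+\Yv\cdot\nabla\ell=\chi_0$ with $\ell(0)=0$, and put $\mu:=\beta(\ell)$. Then $\mu$ is bounded in $C^0(H^3)$ uniformly in $\Yv$, and
\begin{equation}\label{mu}
\mu(\cdot,0)=1,\qquad\mu(\cdot,1)=0,\qquad \mu_s+\Yv\cdot\nabla\mu=\beta'(\ell)\chi_0,\ \text{ which vanishes in }\Om.
\end{equation}

\subsection{A fast transfer between two states}\label{S22}

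Let $\eps\in(0,1]$, $\yv_a,\yv_b\in\Vv^3$, $\theta_a,\theta_b\in D_2$ and $\Yv\in\K$. Let $\theta^\pm$ be transported by $\Yv$, with $\theta^+(0)=\theta_a$ and $\theta^-(1)=\theta_b$. We put
\[
\theta^0:=\mu\theta^++(1-\mu)\theta^-,\qquad h:=\theta^0_s+\Yv\cdot\nabla\theta^0=\beta'(\ell)\chi_0\,(\theta^+-\theta^-).
\]
Let $\theta^\eps\in\E$ solve
\[
\theta^\eps_s+\Yv\cdot\nabla\theta^\eps-\eps\kappa\Delta\theta^\eps=h,\qquad\theta^\eps(0)=\theta_a .
\]
For the velocity we use impulse variables, as in \cite{Os}. Put $\mathcal{L}_\Yv\wv:=\wv_s+(\Yv\cdot\nabla)\wv+\sum_jw_j\nabla Y_j$, solve
\[
\mathcal{L}_\Yv\wv^\pm=\eps^2\kv\,\theta^\eps,\qquad\wv^+(0)=\eps\yv_a,\qquad\wv^-(1)=\eps\yv_b,
\]
and set $\wv:=\mu\wv^++(1-\mu)\wv^-$ and $\Yv^\sharp:=\overline\yv+P\wv$.

\begin{lemma}\label{Lfast}
Let $(\yv_a,\yv_b)$ range over a bounded subset of $\Vv^3\times\Vv^3$, and $(\theta_a,\theta_b)$ over a compact subset of $D_2\times D_2$.
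\begin{itemize}
\item[\rm(a)] As $\eps\to0$, $\|\theta^\eps(1)-\theta_b\|_2\to0$, uniformly in these data and in $\Yv\in\K$.
\item[\rm(b)] If $\eps$ is small, then $\Yv^\sharp\in\K\cap C^0(H^3)$ for all these data and all $\Yv\in\K$.
\item[\rm(c)] If $\Yv^\sharp=\Yv$, then $(\eps^{-1}\Yv,\theta^\eps)(\cdot,t/\eps)$ is a controlled solution on $[0,\eps]$ that joins $(\yv_a,\theta_a)$ to $(\yv_b,\theta^\eps(1))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\psi:=\Delta\theta^\eps$ belongs to $L^2(H^1_0)$ and solves
\begin{equation}\label{lap}
\psi_s+\Yv\cdot\nabla\psi-\eps\kappa\Delta\psi=R(\theta^\eps):=\Delta h-2\nabla\Yv:\nabla^2\theta^\eps-\Delta\Yv\cdot\nabla\theta^\eps .
\end{equation}
Since $\|R(\theta)\|_0\le C(\|h\|_2+\|\theta\|_2)$, the energy estimate gives
\begin{equation}\label{unif}
\|\theta^\eps\|_{L^\infty(H^2)}+\sqrt\eps\,\|\theta^\eps\|_{L^2(H^3)}\le C(\|\theta_a\|_2+\|\theta_b\|_2).
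\end{equation}
By linearity, \eqref{unif} and density, it is enough to prove (a) for fixed $\theta_a,\theta_b\in H^3\cap H^1_0$. Then $\psi^0:=\Delta\theta^0$ and $R(\theta^0)$ are bounded in $L^\infty(H^1)$, and $\psi^0_s+\Yv\cdot\nabla\psi^0=R(\theta^0)$.

We use a boundary corrector in the manner of Kato \cite{Kato}. Let $d_\eps:=\min(1,\operatorname{dist}(\cdot,\dO)/\sqrt\eps)$. In the layer $\{d_\eps<1\}$, the $L^2$ norm of any $f\in H^1$ is at most $C\eps^{1/4}\|f\|_1$. Moreover, $|\Yv\cdot\nabla d_\eps|\le C$ because $\Yv$ is Lipschitz and tangent. The function $e:=\psi-d_\eps\psi^0\in L^2(H^1_0)$ solves
\[
e_s+\Yv\cdot\nabla e-\eps\kappa\Delta e=\big[R(\theta^\eps)-d_\eps R(\theta^0)-\psi^0\,\Yv\cdot\nabla d_\eps\big]+\eps\kappa\Delta(d_\eps\psi^0).
\]
The bracket has $L^2$ norm at most $C\|e\|_0+C\eps^{1/4}$. We also have $\sqrt\eps\|\nabla(d_\eps\psi^0)\|_0+\|e(0)\|_0\le C\eps^{1/4}$. The energy estimate gives $\|e\|_0\le C\eps^{1/4}$, whence $\|\theta^\eps-\theta^0\|_2\le C\eps^{1/4}$. Since $\theta^0(1)=\theta_b$, (a) follows.

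(b) The fields $\wv^\pm$ solve transport equations whose zero order coefficients are bounded in $L^\infty(H^2)$. So do their curls, with source $\eps^2\nabla\times(\kv\theta^\eps)$. By \eqref{unif}, both are bounded in $C^0(H^2)$ by
\begin{equation}\label{west}
C\eps(\|\yv_a\|_3+\|\yv_b\|_3)+C\eps^{3/2}(\|\theta_a\|_2+\|\theta_b\|_2).
\end{equation}
As $\mu$ is bounded in $C^0(H^3)$, the same bound holds for $\wv$ and $\nabla\times\wv$. It therefore holds for $P\wv$ in $C^0(H^3)$ and, by the equations, for $P\wv_s$ in $L^\infty(L^2)$.

(c) By \eqref{mu}, we have $h=0$ and $\mathcal{L}_\Yv\wv=\eps^2\kv\theta^\eps$ in $\Om$. At a fixed point, $\Yv=\wv+\nabla\pi$ for some $\pi$. It remains to use the identities
\[
\mathcal{L}_\Yv\nabla\pi=\nabla(\pi_s+\Yv\cdot\nabla\pi),\qquad\mathcal{L}_\Yv\Yv=\Yv_s+(\Yv\cdot\nabla)\Yv+\tfrac12\nabla|\Yv|^2,
\]
and to rescale time.
\end{proof}

The bounds above, the Aubin--Lions Lemma and uniqueness for the linear problems show that $\Yv\mapsto\Yv^\sharp$ is continuous in $C^0(L^2)$. Thus Schauder's Theorem provides a fixed point in case (b).

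\begin{rmq}\label{Rfree}
The construction also makes sense with $\overline\yv=0$, $\mu=1$, $h=0$ and $\eps=T$. Estimate \eqref{west} then holds without $\yv_b$ and $\theta_b$, and with $C$ depending on $T$. Hence, if $\yv_a=0$ and $\|\theta_a\|_2$ is small, the uncontrolled system in $\OO$ has a solution in $C^0([0,T];\Vv^3)\times\E$.
\end{rmq}

\subsection{Two lemmas on level sets}

Let $u$ be of class $C^{10}$. A \emph{box} for $u$ is a relatively open set with coordinates $(c,s)\in I\times(-1,1)^{N-1}$ such that $c=u$. Every regular point lies in a box. If $u\in\TT$, this includes the points of $\dO$, for which $I$ is a half-open interval with endpoint $0$. The sets $\{c=\text{const}\}$ are the \emph{slices} of the box. We write $d\xv=\varrho\,dc\,ds$ and $\langle\sigma\rangle(c):=\int\sigma\varrho\,ds$.

\begin{lemma}\label{Lslice}
Let $0\le j\le5$. Let $\sigma\in H^j$ be supported in a fixed compact subset of a box, with $\langle\sigma\rangle=0$. Then $\varrho\sigma=\nabla_s\cdot\Wv$, where $\|\Wv\|_{H^j}\le C\|\sigma\|_{H^j}$ and $\Wv$ is supported in a fixed compact subset of the box.
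\end{lemma}

\begin{proof}
If $N=2$, integrate in $s$. If $N=3$, take $e\in C_c^\infty(-1,1)$ with integral $1$, put $m:=\int\varrho\sigma\,ds_1$, and set $W_1:=\int_{-1}^{s_1}(\varrho\sigma-e(s_1)m)\,ds_1$ and $W_2:=e(s_1)\int_{-1}^{s_2}m\,ds_2$.
\end{proof}

\begin{lemma}\label{Lquad}
Let $M$ and $\varpi$ be as in {\rm(A2)}. Then $\{\varpi\ne0\}$ is dense in every level surface of $\xi\cdot M^{-1}\xi$ in $\R^3\setminus\{0\}$.
\end{lemma}

\begin{proof}
If $\varpi$ vanished on an open piece of a nonzero level, it would vanish on an open cone, and hence everywhere. If it vanished on an open piece of the zero level, it would be a constant multiple of the irreducible form $\xi\cdot M^{-1}\xi$. Evaluating at an eigenvector of $M$ shows that the constant would be zero.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{S3}

In this section we take Proposition~\ref{P1} for granted. We write $u:=\theta_1$ and $v:=\Delta u$. We will often use that $\zv\cdot\nabla f=0$ on $\dO$ when $\zv$ is tangent and $f$ vanishes on $\dO$.

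\subsection{The equation at the final time}

If a solution of the uncontrolled system in $\OO$ takes the value $(\av,u)$ at some time, then, formally, $\theta_t$ and $\theta_{tt}$ are equal at that time to
\begin{equation}\label{qQ}
q(\av):=\kappa v-\av\cdot\nabla u,\qquad
Q(\av):=\kappa\Delta q(\av)-\av\cdot\nabla q(\av)+P\big((\av\cdot\nabla)\av-\kv u\big)\cdot\nabla u .
\end{equation}
Since $((\av\cdot\nabla)\av)\cdot\nabla u=\av\cdot\nabla(\av\cdot\nabla u)-\nabla^2u(\av,\av)$, we have
\[
Q(\av)=\kappa^2\Delta v-P(\kv u)\cdot\nabla u-\kappa L_0\av+\NN(\av),
\]
\[
\NN(\av):=2\av\cdot\nabla(\av\cdot\nabla u)-\nabla^2u(\av,\av)-\Pi(\av,\av)\cdot\nabla u.
\]
Thus $Q$ maps $\Xv$ into $H^3$. By \eqref{Pi}, its quadratic part is controlled by a norm weaker than that of $\Xv$:
\begin{equation}\label{Nest}
\|\NN(\zv)\|_3\le C[\zv]^2,\qquad[\zv]:=\|\zv\|_3+\|\zv\cdot\nabla u\|_4 .
\end{equation}
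For $\yv_1\in\Vv^5$, we have $Q(\yv_1+\zv)=Q(\yv_1)+L\zv+\NN(\zv)$, where
\begin{equation}\label{L}
L\zv:=-\kappa L_0\zv+2\yv_1\cdot\nabla(\zv\cdot\nabla u)+2P\big((\zv\cdot\nabla)\yv_1\big)\cdot\nabla u .
\end{equation}
From \eqref{qQ} and \eqref{L}, we get
\begin{equation}\label{traces}
Q(\av)=\kappa^2\Delta v-\kappa\Delta(\av\cdot\nabla u),\qquad L\zv=-\kappa\Delta(\zv\cdot\nabla u)\qquad\text{on }\dO.
\end{equation}

We first construct correctors at the wall. Fix a collar of $\dO$ in which $|u|$ is comparable to the distance to $\dO$, and a function $\chi_1\in C_c^\infty(\R)$ equal to $1$ near $0$. For $l\in\{2,4\}$ and small $d>0$, let $u_{l,d}$ be equal to $u^l\chi_1(u/d)$ in the collar and to $0$ elsewhere.

\begin{lemma}\label{Lwall}
Every $\alpha\in C^6(\dO)$ has an extension $\widetilde\alpha\in C^5(\OOb)$ for which there are fields $\zv_{l,d}\in\Vv^5$, supported within distance $Cd$ of $\dO$, such that
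\[
\zv_{l,d}\cdot\nabla u=\widetilde\alpha\,u_{l,d}\ \text{ near }\Omb,\qquad\|\zv_{l,d}\|_{l-1}+\|\zv_{l,d}\cdot\nabla u\|_l\le C\sqrt d .
\]
\end{lemma}

\begin{proof}
By \eqref{geom}, there is $m\in C^\infty(\OOb)$, zero near $\Omb$, such that $(\alpha+m)/\partial_nu$ has zero mean on each component of $\dO$. This function is then the surface divergence of a tangent field $\wv$ of class $C^6$. Extend $\wv$ and $\nv$ to $\OOb$, with $|\nv|=1$ near $\dO$, and put
\[
B_{ij}:=n_iw_j-w_in_j,\qquad(\zv_{l,d})_i:=\sum_j\partial_j(u_{l,d}B_{ij}).
\]
This field vanishes on $\dO$. Since $B$ is antisymmetric, it is divergence-free and $\zv_{l,d}\cdot\nabla u=u_{l,d}\sum_{i,j}\partial_jB_{ij}\,\partial_iu$. On $\dO$ the last sum equals $\partial_nu\,\operatorname{div}_{\dO}\wv=\alpha+m$. We take for $\widetilde\alpha$ this sum minus $m$. The estimate holds because the derivatives of $u_{l,d}$ of order at most $l$ are bounded and supported in a layer of width $Cd$.
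\end{proof}

We approximate $\yv_1$ in $\Vv^3$ by a smooth field. To this field, still called $\yv_1$, we add $\zv_{2,d}$, with $d$ small and
\[
\alpha=\frac{\kappa\Delta v-\Delta(\yv_1\cdot\nabla u)}{2|\nabla u|^2}.
\]
The correction is small in $H^1$ and vanishes in $\Om_\delta$. In view of \eqref{traces}, we may therefore assume that
\begin{equation}\label{compat}
\yv_1\in\Vv^5,\qquad Q(\yv_1)=0\ \text{ on $\dO$ near }\Omb .
\end{equation}
It suffices to reach $u$ with a final velocity arbitrarily close to this $\yv_1$ in $H^3$.

\begin{lemma}\label{Lonto}
{\rm(a)} Let $g\in H^3$ vanish on $\dO$ near $\Omb$. For each $\eta>0$, there are $\zv\in\Xv$ and $\zeta\in D_3$ such that $[\zv]+\|g+L\zv-\zeta\|_{H^3(\Om)}\le\eta$.

{\rm(b)} There is a finite-dimensional space $Z\subset D_3$ such that the map $(\zv,\zeta)\mapsto(L\zv-\zeta)|_\Om$ has a bounded right inverse $S:H^3(\Om)\to\Xv\times Z$.
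\end{lemma}

\begin{proof}
(a) After a cut-off and an approximation, we may assume that $g$ is smooth and vanishes on $\dO$. Apply Lemma~\ref{Lwall} with $\alpha=\Delta g/(24\kappa|\nabla u|^4)$, and take $\zv=\zv_{4,d}$ and $\zeta=g-\kappa\Delta(\widetilde\alpha u_{4,d})$. Then $\zeta=\Delta\zeta=0$ on $\dO$, so $\zeta\in D_3$. In $\Om$ we have $g+L\zv-\zeta=L\zv+\kappa\Delta(\zv\cdot\nabla u)$. By \eqref{L}, the $H^3$ norm of this function is at most $C[\zv]\le C\sqrt d$.

(b) For $\zv\in\Vv^3$, let $\wv:=P((\zv\cdot\nabla)\yv_1)\in\Vv^3$. Let $K\zv$ solve $(I-\Delta)K\zv=\wv$ with absolute boundary conditions: the normal component and the tangential curl vanish (in 2D, the scalar curl vanishes). This problem is elliptic and preserves the divergence-free condition \cite{Schwarz}. Hence $K:\Vv^3\to\Vv^5\subset\Xv$ is bounded. It follows that $K^2$ is compact on $\Xv$, so $\kappa I+2K$ is a Fredholm operator on $\Xv$.

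Modulo bounded operators from $\Xv$ into $H^4$, we have $L_0K\zv=-\wv\cdot\nabla u$. Therefore $L+L_0(\kappa I+2K)$ is compact from $\Xv$ into $H^3$. By Proposition~\ref{P1}, $(L\Xv)|_\Om$ is closed and has finite codimension in $H^3(\Om)$.

If $g$ is smooth, Lemma~\ref{Lwall} with $\alpha=g/(2\kappa|\nabla u|^2)$ and \eqref{traces} show that $g+L\zv_{2,d}$ vanishes on $\dO$ near $\Omb$. By (a), $(L\Xv+D_3)|_\Om$ is then dense in $H^3(\Om)$. So finitely many elements of $D_3$ span a complement of $(L\Xv)|_\Om$. The resulting surjection between Hilbert spaces has a bounded right inverse.
\end{proof}

\subsection{Definition of the fixed point mapping}

We first apply Lemma~\ref{Lfast} with $\yv_b=0$ and $\theta_b=0$. In a time less than $T/3$, this drives $(\yv_0,\theta_0)$ to a state with zero velocity and a temperature so small that Remark~\ref{Rfree} applies. The uncontrolled solution then exists up to time $T$, and its values form a compact set $\mathcal{C}\subset\Vv^3\times D_2$.

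It is thus enough to find $\tau,\eps\le T/3$ such that every $(\yv_a,\theta_a)\in\mathcal{C}$ can be driven to the target in time $\eps+\tau$. We shift time so that this interval is $[-\tau-\eps,0]$. Below, $\E$ refers to $[-\tau,0]$ and $\tau\le1$.

We will choose $\rho\in(0,1)$, then $\tau$, and then $\eps$. By \eqref{compat} and Lemma~\ref{Lonto}(a), there are $\zv_*\in\Xv$ and $\zeta_*\in D_3$ such that
\begin{equation}\label{star}
[\zv_*]+\|e_*\|_{H^3(\Om)}\le\rho^2,\qquad e_*:=Q(\yv_1)+L\zv_*-\zeta_* .
\end{equation}
Let $\chi(t)$ be smooth, equal to $1$ near $-\tau$ and equal to $0$ on $[-\tau/2,0]$. Let $\mathcal{B}$ be the set of all $(\Yv,\zv,\zeta,f,g)\in\K\times\Xv\times Z\times\E\times\E$ such that
\[
\|(\zv,\zeta)\|_{\Xv\times Z}\le\rho,\qquad\|f\|_\E\le\tau^{1/4},\qquad\|g\|_\E\le\tau,\qquad g=0\text{ for }t\ge-\tau/2 .
\]
With the weak topology on the last four factors, $\mathcal{B}$ is convex, compact and metrizable. To each element of $\mathcal{B}$ we associate $(\Yv^\sharp,\zv^\sharp,\zeta^\sharp,f^\sharp,g^\sharp)$ as follows.

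\begin{enumerate}
\item Put $\av:=\yv_1+\zv_*+\zv$ and
\[
r(t):=e^{-(t+\tau)A}(\zeta_*+\zeta)+f(t),\qquad\Theta(t):=u+t\,q(\av)+\int_0^t(t-s)\,r(s)\,ds .
\]
Note that $\Theta=0$ on $\dO$.

\item Let $\yv\in C^0([-\tau,0];\Vv^3)$ solve $\yv_t+P((\yv\cdot\nabla)\yv)=P(\kv(\Theta+g))$, with $\yv(0)=\av$.

\item Apply the construction of Section~\ref{S22} to $\Yv$, with $\yv_b=\yv(-\tau)$ and $\theta_b=\Theta(-\tau)$. This gives $\Yv^\sharp$ and $\theta^\eps$.

\item Let $\vartheta\in\E$ solve $\vartheta_t+\yv\cdot\nabla\vartheta+A\vartheta=0$, with $\vartheta(-\tau)=\theta^\eps(1)-\Theta(-\tau)$. Put $g^\sharp:=\chi\vartheta$.

\item Let $f^\sharp$ solve $f^\sharp_t+Af^\sharp=G$, with $f^\sharp(-\tau)=0$, where
\[
G:=-\yv\cdot\nabla r-2\yv_t\cdot\nabla\Theta_t-\yv_{tt}\cdot\nabla\Theta-(\chi'\vartheta)_{tt}.
\]

\item Put $(\zv^\sharp,\zeta^\sharp):=S\big[(e^{-\tau A}-I)(\zeta_*+\zeta)+f^\sharp(0)-\NN(\zv_*+\zv)-e_*\big]$.
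\end{enumerate}

\subsection{Estimates}

In this subsection, $C$ may depend on $\rho$. It does not depend on $\tau$, on $\eps$, or on the elements of $\mathcal{B}$ and $\mathcal{C}$. From step 1, we get
\begin{equation}\label{rest}
\|r(t)\|_2\le C,\qquad\|r\|_{L^2(H^3)}\le C\tau^{1/4},\qquad\|\Theta_t(t)\|_3\le C,\qquad\|\Theta(t)-u\|_3\le C|t|.
\end{equation}
Since $g$ vanishes for $|t|\le\tau/2$, we also have
\begin{equation}\label{gest}
\|g(t)\|_2+\int_t^0\|g(s)\|_3\,ds\le C|t| .
\end{equation}
For small $\tau$, the field $\yv$ therefore exists on $[-\tau,0]$. Its equation and the time derivative of its equation give
\begin{equation}\label{yest}
\|\yv\|_3+\|\yv_t\|_2\le C,\qquad\|\yv_{tt}\|_1\le C(1+\|g_t\|_1).
\end{equation}
The fields $\yv_t$ and $\yv_{tt}$ are tangent to $\dO$, so every term of $G$ vanishes there.

We have $\|\vartheta\|_\E\le C\|\vartheta(-\tau)\|_2$. Let $\widetilde\chi(t)$ be smooth, zero near $-\tau$ and equal to $1$ near the support of $\chi'$. The function $\widetilde\chi\vartheta_t$ solves the equation of $\vartheta$ with zero initial value and source $\widetilde\chi'\vartheta_t-\widetilde\chi\,\yv_t\cdot\nabla\vartheta\in L^2(D_1)$. Hence it belongs to $\E$, and
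\[
\|\chi\vartheta\|_\E+\|(\chi'\vartheta)_{tt}\|_{L^2(D_1)}\le C_\tau\|\theta^\eps(1)-\Theta(-\tau)\|_2 .
\]
By \eqref{rest}, $\Theta(-\tau)$ stays in a compact subset of $D_2$. Lemma~\ref{Lfast} thus shows that, once $\tau$ is fixed, we can choose $\eps$ so that
\begin{equation}\label{epschoice}
\Yv^\sharp\in\K,\qquad\|g^\sharp\|_\E+\|(\chi'\vartheta)_{tt}\|_{L^2(D_1)}\le\tau .
\end{equation}
We always make this choice. From \eqref{rest}, \eqref{yest} and \eqref{epschoice}, we get $\|G\|_{L^2(D_1)}\le C\sqrt\tau$. By \eqref{maxreg}, $\|f^\sharp\|_\E\le\tau^{1/4}$ if $\tau$ is small.

Step 6 requires $f^\sharp(0)\in H^3$, which is one derivative more than this bound provides. The next lemma gains this derivative from the regularity of $\av\cdot\nabla u$.

\begin{lemma}\label{Lgain}
One has $f^\sharp(0)\in D_3$ and $\|f^\sharp(0)\|_3\le C\tau^{1/4}$.
\end{lemma}

\begin{proof}
We claim that $W:=\yv_{tt}\cdot\nabla\Theta$ can be written as $W_1+W_2$, with
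\begin{equation}\label{split}
\|W_1(t)\|_2\le C,\qquad\|W_2(t)\|_1\le C(|t|+\|g_t(t)\|_1).
\end{equation}
By \eqref{rest} and \eqref{yest}, the term $\yv_{tt}\cdot\nabla(\Theta-u)$ can be put in $W_2$. Write the Euler equations as
\[
\yv_t+(\yv\cdot\nabla)\yv=\Fv+P(\kv g),\qquad\Fv:=\Pi(\yv,\yv)+P(\kv\Theta).
\]
By \eqref{Pi}, $\|\Fv\|_3+\|\Fv_t\|_2\le C$. Differentiating in time, we find
\[
\yv_{tt}=\sum_{i,j}y_iy_j\partial_{ij}\yv+\Big[\Fv_t-(\yv\cdot\nabla)\Fv+\big(((\yv\cdot\nabla)\yv-\yv_t)\cdot\nabla\big)\yv\Big]+\Big[P(\kv g_t)-(\yv\cdot\nabla)P(\kv g)\Big].
\]
The first bracket contributes to $W_1$. By \eqref{gest}, the second contributes to $W_2$.

It remains to split $m_{ij}:=\partial_{ij}\yv\cdot\nabla u$. Applying $\partial_{ij}$ to the Euler equations gives
\[
\|(\partial_t+\yv\cdot\nabla)m_{ij}\|_1\le C(1+\|g\|_3).
\]
At $t=0$, $m_{ij}$ differs from $\partial_{ij}(\av\cdot\nabla u)$ by terms with at most one derivative of $\av$. Since $\av$ is bounded in $\Xv$, we have $\|m_{ij}(0)\|_2\le C$. The function obtained by transporting $m_{ij}(0)$ with $\yv$ is therefore bounded in $H^2$. By \eqref{gest}, it differs from $m_{ij}(t)$ by at most $C|t|$ in $H^1$. This proves \eqref{split}.

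Since $W$ vanishes on $\dO$, the traces of $W_1$ and $-W_2$ coincide. The harmonic extension of this trace satisfies both bounds in \eqref{split}. Moving it from $W_1$ to $W_2$, we may assume that $W_1(t)\in D_2$ and $W_2(t)\in D_1$.

Now put $G_1:=-\yv\cdot\nabla r-2\yv_t\cdot\nabla\Theta_t-W_1$ and $G_2:=-W_2-(\chi'\vartheta)_{tt}$. Then $\|G_1\|_{L^2(D_2)}\le C\tau^{1/4}$. The functions $g_t$ and $(\chi'\vartheta)_{tt}$ vanish for $|t|<\tau/2$ and have norm at most $C\tau$ in $L^2(H^1)$. Consequently,
\[
\int_{-\tau}^0\|e^{-|t|A}G_2(t)\|_3\,dt\le C\int_{-\tau}^0\frac{\|G_2(t)\|_1}{|t|}\,dt\le C\sqrt\tau .
\]
We conclude by applying the second inequality of \eqref{maxreg} to $G_1$.
\end{proof}

The semigroup is strongly continuous on $D_3$, and $Z$ has finite dimension. Thus \eqref{Nest}, \eqref{star} and Lemma~\ref{Lgain} give
\[
\|(\zv^\sharp,\zeta^\sharp)\|_{\Xv\times Z}\le C_0\rho^2+o(1)\quad\text{as }\tau\to0,
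\]
uniformly on $\mathcal{B}$ and $\mathcal{C}$, where $C_0$ does not depend on $\rho$. We take $\rho\le1/(2C_0)$ as small as desired, then $\tau$ small, and then $\eps$ as in \eqref{epschoice}. The mapping then sends $\mathcal{B}$ into itself.

\subsection{Conclusion}

The mapping is continuous. Indeed, along a convergent sequence in $\mathcal{B}$, all the functions in steps 1--6 satisfy the bounds above. A subsequence converges weakly in the corresponding spaces. By the Rellich and Aubin--Lions Lemmas, it converges strongly with less regularity, which allows us to pass to the limit in each product. Each problem in these steps has a unique solution, so the limit is the image of the limit. The Schauder--Tychonoff Theorem now gives a fixed point.

At the fixed point, consider the residual
\[
\mathcal{R}:=\Theta_t+\yv\cdot\nabla\Theta-\kappa\Delta\Theta+\chi'\vartheta .
\]
Since $\Theta_{tt}=r$ and $r_t+Ar=G$, we have $\mathcal{R}_{tt}=0$. By \eqref{qQ}, $\mathcal{R}(0)=0$ and $\mathcal{R}_t(0)=r(0)-Q(\av)$. Step 6 says precisely that
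\[
r(0)=Q(\yv_1)+L(\zv_*+\zv)+\NN(\zv_*+\zv)=Q(\av)\quad\text{in }\Om .
\]
Hence $\mathcal{R}=0$ in $\Om\times(-\tau,0)$.

It follows that $\theta:=\Theta+\chi\vartheta=\Theta+g$ satisfies $\theta_t+\yv\cdot\nabla\theta=\kappa\Delta\theta$ there. So $(\yv,\theta)$ is a controlled solution on $[-\tau,0]$. Its initial value is $(\yv(-\tau),\theta^\eps(1))$, which is the state reached from $(\yv_a,\theta_a)$ in Lemma~\ref{Lfast}(c). Finally,
\[
\theta(0)=u,\qquad\|\yv(0)-\yv_1\|_3\le\rho^2+\rho .
\]
This proves Theorem~\ref{T1}.\qed

\section{Proof of Proposition~\ref{P1}. The regular points}\label{S4}

Suppose that the proposition is false. Then the adjoint operator has a singular sequence: there are $\varphi_n\in H^3(\Om)'$ with
\[
\|\varphi_n\|=1,\qquad\varphi_n\rightharpoonup0,\qquad\|\varphi_n\circ L_0\|_{\Xv'}\to0 .
\]
We call a bounded sequence $(g_n)$ in $H^3$ \emph{negligible} if $\varphi_n(g_n|_\Om)\to0$. Three kinds of sequences are negligible:
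\begin{itemize}
\item those that are relatively compact in $H^3$, in particular those bounded in $H^4$;
\item those that vanish in $\Om$;
\item those of the form $(L_0\zv_n)$ with $(\zv_n)$ bounded in $\Xv$.
\end{itemize}
A point of $\OOb$ is \emph{quiet} if it has a neighborhood such that $(\Delta\sigma_n)$ is negligible for every bounded sequence $(\sigma_n)$ in $H^5\cap H^1_0$ supported in that neighborhood.

We will prove that all points are quiet. Since $\Delta:H^5\cap H^1_0\to H^3$ is an isomorphism, a partition of unity will then show that every bounded sequence is negligible. This contradicts $\|\varphi_n\|=1$, because functions in $H^3(\Om)$ have bounded extensions to $\OO$. Points outside $\Omb$ are clearly quiet.

\begin{lemma}\label{Lprop}
Let $(\sigma_n)$ be bounded in $H^5\cap H^1_0$ and supported in a compact subset of a box, with $\langle\sigma_n\rangle=0$. Then $(\Delta\sigma_n)$ is negligible. Moreover, if one point of a leaf is quiet, then all its points are quiet.
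\end{lemma}

\begin{proof}
By Lemma~\ref{Lslice}, $\varrho\sigma_n=\nabla_s\cdot\Wv_n$ with $\Wv_n$ bounded in $H^5$. Let $\zv_n$ be the field with components $(\sigma_n,-\varrho^{-1}\partial_c\Wv_n)$ in the coordinates $(c,s)$. Its divergence is $\varrho^{-1}\partial_c(\varrho\sigma_n-\nabla_s\cdot\Wv_n)=0$. Also $\zv_n\cdot\nabla u=\sigma_n$, so $\zv_n$ is tangent to $\dO$. Thus $(\zv_n)$ is bounded in $\Vv^4$ and in $\Xv$. Hence $\Delta\sigma_n=L_0\zv_n-\zv_n\cdot\nabla v$ is negligible.

Now let $\xv$ and $\xv'$ lie on the same slice of a box, with $\xv$ quiet. Let $(\sigma_n)$ be any bounded sequence in $H^5\cap H^1_0$ supported close to $\xv'$. Take a bump function $e(s)$ of integral $1$ concentrated near the $s$-coordinate of $\xv$, and put $\sigma_n':=\langle\sigma_n\rangle(c)\,e(s)/\varrho$. This sequence is bounded in $H^5\cap H^1_0$ and supported near $\xv$, and $\langle\sigma_n-\sigma_n'\rangle=0$. So $\xv'$ is quiet. The quiet points of a leaf therefore form an open and closed subset of it.
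\end{proof}

The next lemma uses the lower order term of $L_0$. Fields tangent to the level surfaces may be rougher than the others, and this makes that term as strong as the leading one.

\begin{lemma}\label{Lgood}
If $N=3$ and $J_u(\xv)\ne0$, then $\xv$ is quiet.
\end{lemma}

\begin{proof}
The point $\xv$ is regular. It belongs to $\OO$, because $\nabla u$ and $\nabla v$ are parallel on $\dO$. Take a box around $\xv$, contained in $\OO$, in which $J_u\ne0$. Take also a nonzero bump function $h=h(s)\ge0$, and put $j:=(\nabla u\times\nabla h)\cdot\nabla v$.

Let $(F_n)$ be bounded in $H^5(\R)$ and supported in a compact subset of $I$. The fields
\[
\zv_n:=F_n''(u)\,\nabla u\times\nabla h
\]
are divergence-free, compactly supported, orthogonal to $\nabla u$ and bounded in $H^3$. They are therefore bounded in $\Xv$, and $L_0\zv_n=F_n''(u)\,j$ is negligible. Put $\sigma_n':=F_n(u)\,j\,|\nabla u|^{-2}$. Then $\Delta\sigma_n'-F_n''(u)j$ is bounded in $H^4$, so $(\Delta\sigma_n')$ is negligible.

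We have $\langle\sigma_n'\rangle=F_n\,m$, where $m:=\langle j|\nabla u|^{-2}\rangle$ is of class $C^7$. Let $\{\cdot,\cdot\}$ denote the Jacobian determinant with respect to $(s_1,s_2)$. Then $\varrho\det(\nabla u,\nabla f_1,\nabla f_2)=\pm\{f_1,f_2\}$, with a fixed sign. An integration by parts gives
\[
m(c)=\pm\int|\nabla u|^{-2}\{h,v\}\,ds=\mp\int h\,\{|\nabla u|^{-2},v\}\,ds=\int\frac{h\,J_u}{|\nabla u|^4}\,\varrho\,ds\ne0 .
\]
Given a bounded sequence $(\sigma_n)$ in $H^5$ supported near $\xv$, we choose $F_n:=\langle\sigma_n\rangle/m$ and apply Lemma~\ref{Lprop} to $\sigma_n-\sigma_n'$.
\end{proof}

By (A1) and these two lemmas, every regular point is quiet. When $N=2$, (A2) shows that the proof is complete.

\section{Proof of Proposition~\ref{P1}. The critical points}\label{S5}

Let $N=3$, let $\xv_0\in\Omb$ be a critical point, and let $M$ and $\bv$ be as in (A2). The constructions of Section~\ref{S4} degenerate at $\xv_0$. We first solve a model problem, in which $u$ is quadratic and $v$ is linear. After a Fourier transform it has the same structure as before, with the level surfaces of $\xi\cdot M^{-1}\xi$ in place of those of $u$.

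\begin{lemma}\label{Lmodel}
Let $g\in H^3(\R^3)$, with $\widehat g=0$ for $|\xi|<1$. There are a field $\Av$ and a function $h$ such that, with $\sigma:=(\nabla\times\Av)\cdot M\xv$,
\[
\Delta\sigma+(\nabla h\times M\xv)\cdot\bv=g\quad\text{in }\R^3,
\]
\[
\|\Av\|_{H^5}+\|\sigma\|_{H^5}+\|h\|_{H^3}+\|\nabla h\times M\xv\|_{H^3}\le C\|g\|_{H^3}.
\]
\end{lemma}

\begin{proof}
In this proof, boxes and tangency refer to the function $\xi\cdot M^{-1}\xi$. For $\ev\in\R^3$, the field $\mathbf{R}_\ev(\xi):=M(\ev\times\xi)$ is tangent and divergence-free. The Fourier transform of $(\nabla h\times M\xv)\cdot\ev$ is $-\mathbf{R}_\ev\cdot\nabla\widehat h$. We look for $\widehat h$ and a tangent field $\Uv$ such that
\begin{equation}\label{four}
-|\xi|^2\,\nabla\cdot\Uv-\mathbf{R}_\bv\cdot\nabla\widehat h=\widehat g .
\end{equation}
With $\Uv':=\Uv+|\xi|^{-2}\widehat h\,\mathbf{R}_\bv$, this equation becomes
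\begin{equation}\label{four2}
\nabla\cdot\Uv'+w\,\widehat h=G,\qquad G:=-|\xi|^{-2}\widehat g,\qquad w:=-\mathbf{R}_\bv\cdot\nabla|\xi|^{-2}=2|\xi|^{-4}\varpi(\xi).
\end{equation}

Assume first that $\widehat g$ is supported in $\{1\le|\xi|\le2\}$. By Lemma~\ref{Lquad}, we can cover this annulus by finitely many boxes contained in $\{1/2<|\xi|<4\}$, each with a bump function $e(s)$ of integral $1$ such that $w\ne0$ on $I\times\operatorname{supp}e$. By a partition of unity, we may assume that $G$ is compactly supported in one box. Put
\[
\widehat h:=\frac{\langle G\rangle(c)\,e(s)}{\varrho\,w}.
\]
This function and its tangential derivatives are bounded in $L^2$ by $C\|\widehat g\|_{L^2}$. Since $\langle G-w\widehat h\rangle=0$, Lemma~\ref{Lslice} gives $\varrho(G-w\widehat h)=\nabla_s\cdot\Wv$. The tangent field $\Uv'$ with components $(0,\varrho^{-1}\Wv)$ then solves \eqref{four2}. Equation \eqref{four} shows that $\nabla\cdot\Uv\in L^2$.

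If $\widehat g$ is supported in $\{\lambda\le|\xi|\le2\lambda\}$, a dilation gives a solution of \eqref{four} supported in $\{\lambda/2<|\xi|<4\lambda\}$, with
\[
\lambda\|\Uv\|_{L^2}+\lambda^2\|\nabla\cdot\Uv\|_{L^2}+\|\widehat h\|_{L^2}+\sup_{|\ev|=1}\|\mathbf{R}_\ev\cdot\nabla\widehat h\|_{L^2}\le C\|\widehat g\|_{L^2}.
\]
In the general case, we sum these solutions over $\lambda=2^k$, $k\ge0$. Their supports have bounded overlap.

Define $\Zv$ by $\widehat\Zv:=-iM^{-1}\Uv$. It is bounded in $H^4$, and it is divergence-free because $\Uv$ is tangent. The Fourier transform of $\sigma:=\Zv\cdot M\xv$ is $\nabla\cdot\Uv$, so $\sigma$ is bounded in $H^5$. Since $\widehat\Zv=0$ for $|\xi|<1/2$, the field $\Av:=(-\Delta)^{-1}\nabla\times\Zv$ is bounded in $H^5$, and $\nabla\times\Av=\Zv$. We conclude by taking real parts.
\end{proof}

The point $\xv_0$ belongs to $\OO$. Let $B\subset\subset\OO$ be a small ball centered at $\xv_0$ and containing no other critical point. We need two observations.

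First, a sequence $(g_n)$ bounded in $H^3$ and supported in a compact subset of $B\setminus\{\xv_0\}$ is negligible. Indeed, by a partition of unity we may assume that it is supported near a quiet point. Let $\sigma_n$ be the Newtonian potential of $g_n$, multiplied by a cut-off that equals $1$ on these supports and is supported near that point. Then $(\sigma_n)$ is bounded in $H^5$, and $(\Delta\sigma_n-g_n)$ is bounded in $H^4$.

Second, let $(f_n)$ be bounded in $H^3$ and supported in a compact subset of $B$. Then
\begin{equation}\label{freeze}
\gamma\in C^3(B),\ \ \gamma(\xv_0)=0\quad\Longrightarrow\quad(\gamma f_n)\text{ is negligible.}
\end{equation}
To see this, we pass to a subsequence and subtract the weak limit, so that $f_n\to0$ in $H^2$. Let $\phi$ be a cut-off equal to $1$ near $\xv_0$. The sequence $((1-\phi)\gamma f_n)$ is negligible by the first observation. On the other hand, $\limsup_n\|\phi\gamma f_n\|_3\le C\sup|\phi\gamma|$, which is as small as we wish.

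By the Morse Lemma, there are $C^8$ coordinates centered at $\xv_0$, with Jacobian matrix equal to the identity at $\xv_0$, in which $u=u(\xv_0)+\frac12\xv\cdot M\xv$. We use them in the rest of this section, and $\nabla$, $\nabla\times$ and $\Delta_0$ denote the Euclidean operators in these coordinates. The volume density $\varrho$ is of class $C^7$, with $\varrho(0)=1$. Also $\nabla v(0)=\bv$, and the principal part of the original Laplacian at $0$ is $\Delta_0$.

Fix a cut-off $\phi$ supported in the chart and in $B$, and equal to $1$ near $0$. Let $(g_n)$ be bounded in $H^3$ and supported where $\phi=1$. Let $g_n'$ be the part of $g_n$ with frequencies $|\xi|\ge1$, so that $g_n-g_n'$ is bounded in $H^4$. Apply Lemma~\ref{Lmodel} to $g_n'$, and let $\zv_n$ be the field with components
\[
\varrho^{-1}\big[\nabla\times(\phi\Av_n)+\nabla(\phi h_n)\times M\xv\big].
\]
The bracket is divergence-free in the new coordinates, so $\zv_n$ is divergence-free in the original ones. The sequence $(\zv_n)$ is bounded in $H^3$, and
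\[
\zv_n\cdot\nabla u=\varrho^{-1}\big[\phi\sigma_n+(\nabla\phi\times\Av_n)\cdot M\xv\big]
\]
is bounded in $H^5$. Thus $(\zv_n)$ is bounded in $\Xv$.

In $L_0\zv_n$, the term $\varrho^{-1}(\nabla\times(\phi\Av_n))\cdot\nabla v$ is bounded in $H^4$. So are the terms of $\Delta(\zv_n\cdot\nabla u)$ with at most one derivative of $\sigma_n$ or $\Av_n$. In the remaining terms, \eqref{freeze} allows us to freeze the coefficients at $0$ and to discard those containing $\nabla\phi$. Modulo negligible sequences, we obtain
\[
L_0\zv_n\equiv\phi\,\big[\Delta_0\sigma_n+(\nabla h_n\times M\xv)\cdot\bv\big]=\phi g_n'\equiv g_n .
\]
Hence $(g_n)$ is negligible, and $\xv_0$ is quiet. This completes the proof of Proposition~\ref{P1}.\qed

\section{Proof of Theorem~\ref{T2}}\label{S6}

We call a point \emph{good} for $u$ if it lies outside $\Omb$, or if $N=3$ and $J_u\ne0$ at that point. The leaves of $u\in\TT$ are the orbits of regular points under the fields $\ev\times\nabla u$, $\ev\in\R^3$ (under $\nabla^\perp u$ if $N=2$). These fields are tangent to $\dO$. By continuous dependence for ODEs, the property
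\begin{equation}\label{open}
\text{``$\xv$ is regular for $u$ and its leaf contains a good point''}
\end{equation}
is open in $(\xv,u)\in\OOb\times\TT$.

\medskip\noindent\emph{Openness.} Let $u$ be admissible and let $u_n\to u$ in $\TT$. The critical points of $u_n$ in $\Omb$ can accumulate only at those of $u$, so $u_n$ satisfies (A2) for large $n$. Suppose that, along a subsequence, $u_n$ has a leaf without good points, passing through some $\xv_n\in\Omb$. We may assume that $\xv_n\to\xv_0$. By \eqref{open}, $\xv_0$ is a critical point of $u$, so $N=3$.

Let $\mathbf{c}_n$ be the critical point of $u_n$ near $\xv_0$, and put $d_n:=|\xv_n-\mathbf{c}_n|>0$. Then
\[
d_n^{-2}\big(u_n(\mathbf{c}_n+d_n\xv)-u_n(\mathbf{c}_n)\big)\to\tfrac12\xv\cdot M\xv\ \text{ in }C^2_{\rm loc},\qquad
d_n^{-2}J_{u_n}(\mathbf{c}_n+d_n\xv)\to2\varpi(M\xv)\ \text{ in }C^0_{\rm loc}.
\]
A subsequence of $(\xv_n-\mathbf{c}_n)/d_n$ converges to a unit vector. By Lemma~\ref{Lquad}, applied with $\xi=M\xv$, the leaf of $\xv\cdot M\xv$ through this vector contains a point where $\varpi(M\xv)\ne0$. By continuous dependence again, the leaf of $u_n$ through $\xv_n$ contains a good point for large $n$. This is a contradiction.

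\medskip\noindent\emph{Density when $N=3$.} Consider two semialgebraic sets of $5$-jets of functions $f$ on $\R^3$. The first is defined by $\nabla f=0$ together with the failure of the conditions in (A2). It has codimension at least $4$.

The second is defined by $\nabla f\ne0$ together with the vanishing of the $2$-jet of $J_f|_\Sigma$, where $\Sigma$ is the level surface through the base point. To find its codimension, suppose for instance that $\partial_3f\ne0$. Write $\Sigma$ as $x_3=\gamma(x_1,x_2)$, and expand
\[
f=\text{const}+f_1(x_1,x_2)(x_3-\gamma)+f_2(x_1,x_2)(x_3-\gamma)^2+\cdots .
\]
On $\Sigma$ we have
\[
F_1:=|\nabla f|^2=f_1^2(1+|\nabla\gamma|^2),\qquad F_2:=\Delta f=2f_2(1+|\nabla\gamma|^2)-2\nabla f_1\cdot\nabla\gamma-f_1\Delta\gamma .
\]
So the $3$-jets of $F_1$ and $F_2$ are part of a system of local coordinates on the jet space. The function $J_f|_\Sigma$ is a nonvanishing multiple of the Jacobian $\{F_1,F_2\}$. Where $\nabla F_1\ne0$, the $2$-jet of $\{F_1,F_2\}$ is a surjective linear function of the $3$-jet of $F_2$, so its vanishing has codimension $6$. The same holds where $\nabla F_2\neq0$. The condition $\nabla F_1=\nabla F_2=0$ has codimension $4$. Hence the second set also has codimension at least $4$.

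By Thom's Jet Transversality Theorem \cite{Hirsch}, applied to the strata of these sets, the smooth functions whose jets avoid both sets are dense in $C^{10}(\OOb)$. Such a function satisfies the conditions in (A2) at all its critical points, and $\{J_f\neq0\}$ is dense in the regular part of each of its level sets.

Now let $u\in\TT$. The components of $\dO$ are leaves, and they contain good points by \eqref{geom}. So \eqref{open} holds at all points of an open collar $U$ of $\dO$, for all functions close to $u$ in $\TT$. Take $\phi\in C_c^\infty(\OO)$ equal to $1$ near $\OOb\setminus U$, and take $f$ as above close to $u$. Then $u+\phi(f-u)$ is admissible and close to $u$. This proves (a).

\medskip\noindent\emph{Proof of {\rm(b)}.} Let $\OO$ be a ball containing $\Omb$, and let $\mathcal{G}$ be the set of restrictions to $\Omb$ of admissible functions. Using an extension operator with values supported in a fixed compact subset of $\OO$, we see that the restriction map $\TT\to C^{10}(\Omb)$ is continuous, open and onto. By (a), $\mathcal{G}$ is open, and it is dense if $N=3$.

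Let $N=2$, let $\Om$ be simply connected, and assume that $\nabla\theta_1\ne0$ in $\Omb$. Extend $\theta_1$ to an element of $\TT$. A leaf contained in $\Omb$ would be a closed curve, and it would enclose an extremum lying in $\Omb$. So the extension is admissible.

Finally, $\theta_0$ extends to an element of $D_2$. The fields $\yv_0$ and $\yv_1$ have zero flux through each component of $\Gamma$. They are therefore curls of $H^4$ potentials, and extend to elements of $\Vv^3$. For small $\delta$ we have $\Om_\delta=\Om$, and Theorem~\ref{T1} gives the result.\qed

\section{Proof of Theorem~\ref{T3}}\label{S7}

We treat $N=3$; for $N=2$ the stretching term is absent. Fix $\xv_0\in U$. We prove by induction that, for each $l\ge3$, $\yv$ belongs to $L^\infty(H^l)$ in some cylinder $B\times(t_0,T)$ with $\xv_0\in B$. By interior parabolic regularity, this property implies that $\theta\in L^2(H^{l+2})\cap C^0(H^{l+1})$ in a smaller cylinder, up to $t=T$. The theorem will follow, since $\xv_0$ and $l$ are arbitrary.

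The property holds for $l=3$. Assume that it holds for $l$. Let $\mu$ be transported by $\yv$, with $\mu(\cdot,T)$ smooth, supported close to $\xv_0$ and equal to $1$ near $\xv_0$. For $t$ near $T$, $\mu$ is bounded in $H^l$ and supported in the smaller cylinder. After cutting off the coefficients away from this support, we can work in $\R^3$.

Let $\boldsymbol\omega:=\nabla\times\yv$ and $\boldsymbol\Xi_j:=\mu\,\partial_j\boldsymbol\omega$. The field $\mu\partial_j\yv$ has curl $\boldsymbol\Xi_j+\nabla\mu\times\partial_j\yv$ and divergence $\nabla\mu\cdot\partial_j\yv$. Therefore
\begin{equation}\label{riesz}
\mu\nabla\partial_j\yv=\mathcal{M}\boldsymbol\Xi_j+\text{(a term in $L^\infty(H^{l-1})$)},
\end{equation}
where $\mathcal{M}$ is a bounded Fourier multiplier. Differentiating the vorticity equation, we get
\[
(\partial_t+\yv\cdot\nabla)\boldsymbol\Xi_j=-\sum_i\partial_jy_i\,\boldsymbol\Xi_i+(\boldsymbol\Xi_j\cdot\nabla)\yv+\mu(\boldsymbol\omega\cdot\nabla)\partial_j\yv+\mu\nabla\partial_j\theta\times\kv .
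\]
By \eqref{riesz}, this is a linear transport system for $\boldsymbol\Xi=(\boldsymbol\Xi_j)$. Its zero order operators are bounded on $L^2$ and on $H^{l-1}$. Its source belongs to $L^2(H^{l-1})$, and its data at $t=T$ are smooth. The system thus has a solution in $L^\infty(H^{l-1})$, which coincides with $\boldsymbol\Xi$ by the $L^2$ energy estimate.

Using \eqref{riesz} again, we find that $\yv\in L^\infty(H^{l+1})$ in a cylinder where $\mu=1$. This completes the induction.\qed

\end{document}
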